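# Almost Gaussian: How Learned Alpha-Stable Kernels Adapt to Smooth Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The ALAS kernel learns a stability parameter $\alpha\in(0,2]$ by marginal likelihood. Its sample paths are nondifferentiable for $\alpha<2$ and analytic for $\alpha=2$, so no member of the family matches a function with finitely many derivatives. We determine what is learned on a function of smoothness $\beta>1/2$, in one-dimensional regression with all four kernel hyperparameters fitted. The estimate $\hat\alpha$ converges to $\min(2\beta,2)$ but stays strictly below $2$. For $\beta>3/2$, the gap $2-\hat\alpha$ is $n^{-2\beta/(2\beta+1)+o(1)}$, and it cannot be neglected: rounding $\hat\alpha$ to $2$ multiplies the squared error by a factor of order at least $\log^3 n$. We obtain the exact asymptotic error for every $\beta$, and show that its ratio to the posterior variance converges to an explicit number in $[2/3,1]$. Learning $\alpha$ thus improves the known rate of the Gaussian kernel and removes its overconfidence, even though $\hat\alpha\to2$.

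## 1 Introduction

A Gaussian process (GP) surrogate works well when the smoothness of its kernel suits the objective. The ALAS family of Huang & Hua (2026) leaves this choice to the data. It multiplies the envelope $\exp(-|\tau/\ell|^\alpha)$ by a cosine and fits $\alpha$ by marginal likelihood. In their experiments, $\hat\alpha$ moves toward $2$ as the Fourier coefficients of the target decay faster, and values near $2$ are read as a recovery of the Gaussian kernel.

However, the family skips a whole range of regularities. For $\alpha<2$ the paths have smoothness $\alpha/2<1$, and at $\alpha=2$ they are analytic. Each side has a known defect. A rough prior with a tuned amplitude stops adapting beyond a fixed smoothness. A Gaussian kernel with a tuned lengthscale keeps adapting, but its error bars are too narrow. What does the likelihood choose when the objective lies in between, and which defect does it inherit?

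**This work.** We show that it inherits neither. Near $\alpha=2$, a stable density is a Gaussian core plus a polynomial tail of weight proportional to $2-\alpha$. On smooth objectives the likelihood tunes these two parts separately. The core carries the large low-frequency coefficients. The tail, although its weight vanishes, sets the resolution of the fit and supplies almost all of the posterior variance.

Our contributions are the following.

**What $\hat\alpha$ measures.** Up to $\beta=1$, the value $\hat\alpha/2$ estimates the smoothness. Beyond $\beta=3/2$, the smoothness is recorded in the distance from $\hat\alpha$ to $2$.

**Exact error.** The squared error has the minimax order $n^{-2\beta/(2\beta+1)}$ for $\beta<3/2$. For $\beta>3/2$ it has an extra factor $(\log n)^{(2\beta-3)/(2\beta+1)}$. We find the leading constant in every case.

**Calibrated uncertainty.** Asymptotically, the posterior variance never understates the squared error and never exceeds it by more than a factor $3/2$. For $\beta>1$, credible balls cover the truth without inflation.

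## 2 Related Work

**Powered-exponential kernels.** These kernels have long been used in computer experiments and Bayesian optimization (Sacks et al., 1989; Jones et al., 1998). Their jump in regularity at $\alpha=2$ is a standard criticism (Stein, 1999; Karvonen & Oates, 2026, §5.5). We know of no earlier analysis of the learned exponent for truths inside this jump.

**Likelihood estimates of kernel parameters.** Karvonen (2023) studies the Matérn smoothness estimate for noiseless deterministic data. With $\alpha$ fixed at $2$, Qaqish et al. (2026) give sharp asymptotics in the well-specified model, and Pramanick & Karvonen (2026) bound the learned lengthscale for very smooth functions.

**Scaling a rough prior.** Tuning only the amplitude of a prior of regularity $\nu$ adapts up to smoothness $\nu+1/2$ and then saturates (Wahba, 1985; Szabó et al., 2013; Sniekers & van der Vaart, 2015). Here that limit would be $\beta=3/2$. We borrow from this literature the reduction of the likelihood to a deterministic criterion. For $\beta<3/2$, our limiting problem is their scaling problem with an added minimization over $\alpha$. Priors whose polynomial decay can be learned without an upper limit avoid saturation directly (Szabó et al., 2015), and we do not claim that ALAS improves on them.

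**Rescaling a Gaussian kernel.** A random lengthscale adapts to every smoothness up to logarithms (van der Vaart & van Zanten, 2009). For heat-kernel priors, Castillo et al. (2014) obtain the squared rate $(\log n/n)^{2\beta/(2\beta+1)}$ and show that the logarithm is needed. The closest work to ours is Hadji & Szabó (2021). In a sequence-model version of the Gaussian kernel, they prove that empirical Bayes credible balls have vanishing coverage on self-similar signals, even after inflation by $o(\sqrt{\log n})$. Their remedies insert a logarithmic factor by hand. We show that freeing $\alpha$ gives a smaller logarithm in the rate and restores coverage with no such correction.

## 3 Preliminaries

### 3.1 Gaussian Processes with the ALAS Kernel

We observe $y_i=f(i/n)+\xi_i$ for $i=1,\dots,n$, with independent $\xi_i\sim\mathcal N(0,1)$. Any known noise level reduces to this case by scaling. The prior is a centered GP with kernel

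$$k_\theta(\tau)=w\exp\big(-(2\pi\delta|\tau|)^\alpha\big)\cos(2\pi\gamma\tau),\qquad \theta=(w,\alpha,\delta,\gamma).$$

Fix $B\ge1$ and $\alpha_0\in(0,1]$. Let $\hat\theta$ be any maximizer of the marginal likelihood over

$$\Theta_n=[n^{-B},n^B]\times[\alpha_0,2]\times[n^{-B},n]\times[0,n/4].$$

Write $\mathbf f=(f(i/n))_{i\le n}$, let $K$ be the kernel matrix, and put $W=K(I+K)^{-1}$. The posterior of $\mathbf f$ is $\mathcal N(Wy,W)$. At $\theta=\hat\theta$, the actual error and the reported variance are

$$\mathrm{Err}_n=\tfrac1n\|Wy-\mathbf f\|^2,\qquad \mathrm{Var}_n=\tfrac1n\operatorname{tr}W.$$

### 3.2 Spectral Decay of the Objective

Let $\hat\varphi(\omega)=\int\varphi(x)e^{-2\pi i\omega x}dx$ and $E_\varphi(u)=\int_{|\omega|>u}|\hat\varphi|^2d\omega$.

**Assumption 3.1 (Exact smoothness).** There are $\beta>1/2$ and $A>0$ with the following property. For every $\eta>0$, there are a continuous, compactly supported extension $F$ of $f:[0,1]\to\mathbb R$ and a cutoff $\chi\in C_c^\infty((0,1))$, $0\le\chi\le1$, such that

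$$|u^{2\beta}E_\varphi(u)-A|\le\eta\qquad\text{for }\varphi\in\{F,\chi f\}\text{ and all large }u.$$

The cutoff ensures that the roughness is not concentrated at the endpoints. Two examples are:

- **Isolated singularities:** a smooth function plus $(x-x_0)_+^{\beta-1/2}$, with $0<x_0<1$.
- **Uniform roughness:** almost every path of a Matérn-$\beta$ process, or of a Fourier series whose sine and cosine coefficients are independent centered Gaussians of standard deviation $k^{-\beta-1/2}$. After multiplication by any smooth cutoff $\chi$, the tail energy has mean $\sim A\|\chi\|_2^2u^{-2\beta}$ and variance $O(u^{-4\beta-1})$. Borel–Cantelli on geometric grids and monotonicity in $u$ give the assumption.

### 3.3 Toeplitz Determinants

We use the strong Szegő theorem together with the monotonicity of its normalized determinants (Simon, 2005, Theorems 1.1, 2.4 and 4.1, Proposition 4.2).

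**Theorem 3.2 (Szegő bounds).** Let $\zeta$ be a continuous real function on the circle, with Fourier coefficients $\zeta_k$. The $n\times n$ Toeplitz matrix $\mathsf T$ with symbol $e^\zeta$ satisfies

$$0\le\log\det\mathsf T-n\zeta_0\le\sum_{k\ge1}k|\zeta_k|^2.$$

## 4 Main Results

Assumption 3.1 holds throughout. Define

$$b=\frac1{2\beta+1},\quad q=2\beta-3,\quad L=(1-b)\log n,\quad J(z)=\frac{\pi z}{\sin\pi z},\quad \kappa_0=\tfrac43J(\tfrac13)=\frac{8\pi}{9\sqrt3}.$$

Set $T_n=(C_\beta An\Lambda_n)^b$, with the constants in Table 1.

**Table 1.** The four regimes.

| Smoothness | $\Lambda_n$ | $C_\beta$ | $\varrho_\beta$ |
|---|---|---|---|
| $1/2<\beta\le1$ | $1$ | $\beta\,(2J(b))^{2\beta+1}$ | $1$ |
| $1<\beta<3/2$ | $1$ | $J(2\beta/3)\,(2J(1/3)/\beta)^{2\beta}$ | $1/\beta$ |
| $\beta=3/2$ | $\log\log n$ | $3\kappa_0^3$ | $2/3$ |
| $\beta>3/2$ | $L^q$ | $\frac{2\beta}{q}\kappa_0^3\big(\frac4{3q}\big)^q$ | $2/3$ |

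### 4.1 The Learned Stability Parameter

**Theorem 4.1 (Learned hyperparameters).** Almost surely, $\hat\alpha\to\min(2\beta,2)$, and $\hat\alpha<2$ for all large $n$. If $\beta>3/2$, then also

$$2-\hat\alpha=n^{-\frac{2\beta}{2\beta+1}+o(1)},\qquad \hat\delta\sim\frac{3q}{8}\,\frac{T_n}{L^{3/2}},\qquad \hat\gamma=o(T_n/L).$$

The limit of $\hat\alpha$ cannot distinguish two derivatives from ten. The statistic $\log(2-\hat\alpha)/\log n$ can, since it determines every $\beta>3/2$ consistently.

### 4.2 Error and Calibration

**Theorem 4.2 (Exact error and posterior variance).** Almost surely,

$$\mathrm{Err}_n\sim\frac{T_n}{n},\qquad\frac{\mathrm{Err}_n}{\mathrm{Var}_n}\to\varrho_\beta.$$

If we assume only that some continuous, compactly supported extension satisfies $E_F(u)=O(u^{-2\beta})$, we still have $\mathrm{Err}_n=O(T_n/n)$.

**Corollary 4.3 (Coverage).** Consider the Euclidean ball around the posterior mean with any fixed posterior probability in $(0,1)$. If $\beta>1$, then almost surely it contains $\mathbf f$ for all large $n$. If $\beta\le1$, the same holds after multiplying its radius by any constant greater than $1$.

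**Corollary 4.4 (The cost of rounding).** Let $\beta>3/2$. Replace $\hat\alpha$ by $2$ and keep $\hat w,\hat\delta,\hat\gamma$. Almost surely, for all large $n$, the resulting error is at least $c\,(\log n)^3\,\mathrm{Err}_n$, where $c>0$ is a constant. The resulting posterior variance is $o(\mathrm{Var}_n)$.

These results have three consequences.

- For $\beta>3/2$, the gap $2-\hat\alpha$ equals the squared error up to a factor $n^{o(1)}$.
- The power of $\log n$ in the error is $(2\beta-3)_+/(2\beta+1)$, against $2\beta/(2\beta+1)$ for the Gaussian-type priors of Section 2. At $\beta=5/2$, these are $1/3$ and $5/6$.
- A fitted value extremely close to $2$ does not mean that the model behaves like a Gaussian kernel.

### 4.3 Gaussian Core and Polynomial Tail

We outline the mechanism for $\beta>3/2$; the proofs are in the appendix. The prior signal-to-noise ratio at frequency $\omega$ is roughly

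$$H^{1-\omega^2/r^2}+(M/|\omega|)^3.$$

The core has height $H$ and radius $r$, and the tail meets the noise level at frequency $M$. Fitting the lowest frequencies forces $\log H\approx L$. The likelihood then minimizes

$$\tfrac43Lr+3\kappa_0M+\tfrac{2\beta}{q}An\,M^{-3}r^{-q}.$$

The three terms are the cost of the core, the cost of the tail, and the signal that the tail must explain. Each frequency in the core costs $\log n$, while each frequency in the tail costs a constant. Hence $M\asymp r\log n$, and the posterior retains more frequencies than the signal needs. Its error is then dominated by noise, which gives the universal ratio

$$\int_0^\infty\frac{dx}{(1+x^3)^2}\Big/\int_0^\infty\frac{dx}{1+x^3}=\frac23.$$

The modulation needs a separate argument, because a shift $\gamma\asymp r$ improves the fit of the tail at leading order. We show that the added cost in the core always outweighs this gain.

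## 5 Conclusion

The regularities that ALAS appears to skip are reached by letting $\alpha$ approach $2$ as the sample grows. Marginal likelihood finds the right approach on its own, and the resulting posterior is nearly rate-optimal and calibrated.

Our analysis is asymptotic and assumes one dimension, an equispaced design and known noise. We do not determine the size of $2-\hat\alpha$ for $1\le\beta\le3/2$. Extending the results to ALAS-Sep and to the adaptive designs of Bayesian optimization remains open.

## A Appendix: Theoretical Analysis and Proofs

Positive constants $c,C$ do not depend on $n$ or $\theta$. For sequences $\theta_n\in\Theta_n$ we omit the index. Put

$$a=1+\alpha,\qquad N=(An\Lambda_n)^b,\qquad T_*=C_\beta^b,\qquad\mathbb T_n=[-n/2,n/2].$$

Thus $T_n=T_*N$, and $N=n^{b+o(1)}$ with $b<1/2$.

### A.1 The Stable Density near the Gaussian Boundary

Let $p_\alpha$ have characteristic function $e^{-|t|^\alpha}$, so that $p_2(x)=(4\pi)^{-1/2}e^{-x^2/4}$. Let $c_\alpha=\Gamma(a)\sin(\pi\alpha/2)/\pi\asymp2-\alpha$. Expansions of the following type go back to Nagaev & Shkol'nik (1988). We prove the uniform version that we need.

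**Lemma A.1 (Core and tail).** Uniformly in $\alpha\in[\alpha_0,2]$:

1. $p_\alpha(x)=p_2(x)+c_\alpha|x|^{-a}\big(1+O(|x|^{-\alpha/2})\big)$ for $|x|\ge1$;
2. $p_\alpha(x)\asymp e^{-x^2/4}+c_\alpha(1+|x|)^{-a}$;
3. $(1+|x|)|p_\alpha'(x)|\le C\big(p_\alpha(x)+x^2e^{-x^2/4}\big)$.

*Proof.* For $x\ge1$, write

$$p_\alpha(x)-p_2(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{ixt}\big(e^{-t^\alpha}-e^{-t^2}\big)dt,$$

and rotate the contour to $\arg t=\pi/8$. On this ray, $e^{-t^\alpha}-e^{-t^2}=t^2-t^\alpha+e(t)$. Since $|1-e^{-z}|\le|z|$ when $\operatorname{Re}z\ge0$,

$$|e(t)|\le\int_\alpha^2|t|^{2\sigma}|\log t|\,d\sigma\le C(2-\alpha)\big(|t|^{3\alpha/2}+|t|^5\big).$$

The remainder therefore contributes $O(c_\alpha x^{-1-3\alpha/2})$. The formula $\int e^{ixt}t^\sigma dt=\Gamma(1+\sigma)e^{i\pi(1+\sigma)/2}x^{-1-\sigma}$ shows that $t^2-t^\alpha$ contributes exactly $c_\alpha x^{-a}$. This proves (1).

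Differentiating in $x$ gives $|p_\alpha'-p_2'|\le Cc_\alpha x^{-a-1}$ in the same way. Claims (2) and (3) follow for large $|x|$. On bounded sets they follow from joint continuity of $p_\alpha$ and $p'_\alpha$ and positivity of $p_\alpha$. ∎

**Spectral scales.** The spectral density of $k_\theta$, multiplied by $n$, is

$$s(\omega)=H\Big[p_\alpha\Big(\frac{\omega-\gamma}\delta\Big)+p_\alpha\Big(\frac{\omega+\gamma}\delta\Big)\Big],\qquad H=\frac{nw}{2\delta}\le n^{C}.$$

Define

$$M=\delta(2Hc_\alpha)^{1/a},\qquad v=\big||\omega|-\gamma\big|,\qquad G=He^{-v^2/4\delta^2}.$$

When $H>1$, also put $r=2\delta\sqrt{\log H}$, so that $G=H^{1-v^2/r^2}$. Lemma A.1 gives

$$s\asymp G+\Big(\frac M{\delta+v}\Big)^a,\tag{1}$$

$$s=O(G)+\Big(1+O\big((\delta/v)^{\alpha/2}\big)\Big)\frac{M^a}2\big(|\omega-\gamma|^{-a}+|\omega+\gamma|^{-a}\big)\quad(v\ge\delta),\tag{2}$$

where the term $O(G)$ is nonnegative. Separating the cases $x^2\le C\log n$ and $x^2>C\log n$ shows that $Hx^2e^{-x^2/4}\le C(1+Hp_\alpha(x))\log n$. Hence

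$$\big|\partial_\omega\log(1+s)\big|\le\frac{C\log n}{\delta+v}.\tag{3}$$

### A.2 Reduction to a Deterministic Criterion

Let $h(x)=\log(1+x)-x/(1+x)$. This function is increasing and $1$-Lipschitz, and $xh'(x)=(x/(1+x))^2\le2h(x)$. Define

$$Q=\mathbf f^\top(I+K)^{-1}\mathbf f,\qquad R=\operatorname{tr}h(K)+Q,\qquad U=\|(I-W)\mathbf f\|^2+\operatorname{tr}W^2.$$

Then $U\le2R$. The estimate $\hat\theta$ minimizes $\mathcal L=\log\det(I+K)+y^\top(I+K)^{-1}y-\|\xi\|^2$.

**Lemma A.2 (Uniform concentration).** Almost surely, for all large $n$ and all $\theta\in\Theta_n$,

$$|\mathcal L-R|+\big|\|Wy-\mathbf f\|^2-U\big|\le C\big(\sqrt{R\log n}+\log n\big).$$

*Proof.* The two differences are

$$2\mathbf f^\top(I-W)\xi-(\xi^\top W\xi-\operatorname{tr}W)\quad\text{and}\quad-2\mathbf f^\top(I-W)W\xi+(\xi^\top W^2\xi-\operatorname{tr}W^2).$$

The linear terms are Gaussian with variance at most $4R$. For $0\preceq V\preceq I$, Laurent & Massart (2000, Lemma 1) give

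$$\mathbb P\big(|\xi^\top V\xi-\operatorname{tr}V|>2\sqrt{t\operatorname{tr}V^2}+2t\big)\le2e^{-t}.$$

We apply this to $V=W$ and $V=W^2$, for which $\operatorname{tr}V^2\le2R$.

The entries of $K$ are $n^C$-Lipschitz on $\Theta_n$. On the event $\|\xi\|^2\le2n$, so are all quantities in the statement. A union bound over a net of polynomial size, with $t=C\log n$, gives failure probability $O(n^{-2})$. Borel–Cantelli completes the proof. ∎

### A.3 Spectral Approximation of the Criterion

The matrix $K$ is Toeplitz, with symbol $\sum_js(\omega+jn)$ on the circle $\mathbb T_n$. Let $K^0\preceq K$ be the Toeplitz matrix with symbol $s|_{\mathbb T_n}$. This symbol is continuous on the circle because $s$ is even.

**Lemma A.3 (Determinant).** Uniformly in $\theta\in\Theta_n$ and $|t|\le1$,

$$\log\det(I+e^tK^0)=\int_{\mathbb T_n}\log(1+e^ts)\,d\omega+O(\log^5n).$$

*Proof.* Let $\zeta=\log(1+e^ts)$. By (3), its total variation is $O(\log^2n)$, so $|\zeta_k|\le C\log^2n/k$. Also by (3), $\sum k^2|\zeta_k|^2\le n^C$. Splitting the sum at $k=n^C$ gives $\sum k|\zeta_k|^2=O(\log^5n)$. Now apply Theorem 3.2. ∎

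We call a sequence of parameters *localized* if, for large $n$,

$$H\ge\sqrt n\qquad\text{and}\qquad M+r\log n=O(N).$$

**Lemma A.4 (Localization).** If $R=O(N)$, the sequence is localized. For every localized sequence, $\|K-K^0\|=o(N/n)$.

*Proof.* Since $\delta\le n$, the symbol of $K$ is at most $CH$. Thus $Q\ge cn/(1+CH)$, which forces $H\ge\sqrt n$.

Next, $h(x)\asymp2\log(1+x)-\log(1+2x)$. Lemma A.3 at $t=0$ and $t=\log2$ gives

$$R\ge\operatorname{tr}h(K^0)\ge c\int_{\mathbb T_n}h(s)-C\log^5n.$$

By (1), $h(s)\ge c\log n$ where $v\le r/2$, and $h(s)\ge c$ where $v\le M$. Since $\gamma\le n/4$, it follows that $\min(r,n)\log n+\min(M,n)=O(N)$. This proves localization.

Finally, $v(\omega+jn)\ge|j|n/4$ for $\omega\in\mathbb T_n$ and $j\ne0$. By (1), the symbol of $K-K^0$ is $O((M/n)^a+n^{-2})=o(N/n)$. ∎

**Lemma A.5 (Complexity term).** For a localized sequence with $\gamma=o(N)$,

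$$\operatorname{tr}W=2J(1/a)M+o(N),\qquad\operatorname{tr}h(K)=2\alpha J(1/a)M+P+o(N),$$

where $P=\int_{\mathbb R}\log_+G\,d\omega$.

*Proof.* By Lemma A.4, replacing $K$ by $K^0$ changes both traces by $o(N)$. By (1), $\int\log(1+s)=O(N)$. Hence both $\log\det(I+e^tK^0)$ and $\int_{\mathbb T_n}\log(1+e^ts)$ have second derivatives $O(N)$ on $|t|\le1$, because $x/(1+x)^2\le\log(1+x)$.

Take difference quotients in Lemma A.3 with step $N^{-1/2}$. The first derivatives at $t=0$ then differ by $o(N)$. So the two traces equal $\int_{\mathbb T_n}s/(1+s)$ and $\int_{\mathbb T_n}h(s)$, up to $o(N)$.

Fix a small $x_0>0$. On $|\omega|\le x_0N$, (1) gives

$$|h(s)-\log_+G|\le C+C\log(1+M/v).$$

The right side integrates to $O(x_0\log(1/x_0)N)$, and this region eventually contains the support of $\log_+G$. The integral of $s/(1+s)$ over it is at most $2x_0N$.

On the rest of $\mathbb T_n$, (2) gives $s=(1+o(1))(M/|\omega|)^a+O(n^{-2})$. Letting $n\to\infty$ and then $x_0\to0$, we conclude with

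$$\int_0^\infty\frac{dx}{1+x^a}=J(1/a),\qquad\int_0^\infty h(x^{-a})\,dx=\alpha J(1/a).\qquad∎$$

**Lemma A.6 (Fit term).** Fix $\epsilon>0$ and $F,\chi$ as in Assumption 3.1. Let $\Omega=\{\omega\in\mathbb T_n:v\ge n^\epsilon\}$. For a localized sequence,

$$(1-o(1))\,n\int_\Omega\frac{|\widehat{\chi f}|^2}{1+s}-o(1)\;\le\;Q\;\le\;(1+o(1))\,n\int_{\mathbb R}\frac{|\hat F|^2}{1+s}+o(1).$$

*Proof.* By Lemma A.4 we may replace $K$ by $K^0$. For $\mathbf z\in\ell^2(\mathbb Z)$, let $\tilde z(\omega)=n^{-1}\sum_jz_je^{-2\pi i\omega j/n}$. Put $g=1+s$ on $\mathbb T_n$, extended periodically. The Schur complement formula gives

$$Q=\min\Big\{n\int_{\mathbb T_n}|\tilde z|^2/g\;:\;z_j=f(j/n)\text{ for }1\le j\le n\Big\}.\tag{4}$$

If $\mathbf z$ consists of the samples of $\varphi\in\{F,\chi f\}$, Poisson summation gives $\tilde z(\omega)=\sum_j\hat\varphi(\omega+jn)$. Grouping $j\neq0$ dyadically and using $\beta>1/2$,

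$$\sqrt n\,\|\tilde z-\hat\varphi\|_{L^2(\mathbb T_n)}\le C\sqrt n\sum_{k\ge0}2^{k/2}(2^kn)^{-\beta}=o(1).\tag{5}$$

**Upper bound.** Use the samples of $F$ in (4) and apply (5).

**Lower bound.** Define a majorant $g_*\ge g$ by

$$\log g_*(\omega)=\max_{\omega'}\big[\log g(\omega')-n^{-\epsilon/2}|\omega-\omega'|\big].$$

Then $\log g_*$ is $n^{-\epsilon/2}$-Lipschitz and takes values in $[0,C\log n]$. Only points within $Cn^{\epsilon/2}\log n$ of $\omega$ matter in the maximum, so (3) shows that $g_*=g$ on $\Omega$.

Let $\mathbf z$ attain (4), and put $\phi=\tilde z/\sqrt{g_*}$. The sequence $\chi(j/n)z_j$ consists of the samples of $\chi f$. Its transform, divided by $\sqrt{g_*}$, equals

$$(\hat\chi*\phi)(\omega)+\int_{\mathbb R}\hat\chi(t)\,\phi(\omega-t)\Big(\sqrt{g_*(\omega-t)/g_*(\omega)}-1\Big)dt.$$

The first term has $L^2(\mathbb T_n)$ norm at most $\|\phi\|$, since $|\chi|\le1$. In the second, the bracket is $o(1)$ for $|t|\le n^{\epsilon/4}$ and at most $n^C$ otherwise. As $\hat\chi$ decays faster than any power, Minkowski's inequality bounds this term by $o(1)\|\phi\|$. Finally $n\|\phi\|^2\le Q$. Restrict to $\Omega$ and apply (5). ∎

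The next lemma shows that the core must cover the lowest frequencies.

**Lemma A.7 (Position of the core).** If $R=O(N)$, then $\gamma=O(N/L)$. If also $\beta>3/2$, then

$$r\asymp N/L\qquad\text{and}\qquad(1-\gamma^2/r^2)\log H\ge(1-o(1))L.$$

*Proof.* Take $\eta=A/4$, so that $E_{\chi f}(u)-E_{\chi f}(2u)\ge cu^{-2\beta}$ for large $u$. Fix $\epsilon\in(0,b)$ so small that $\sigma:=1-b-2\beta\epsilon>1/2$.

One of the bands $[n^\epsilon,2n^\epsilon]$ and $[4n^\epsilon,8n^\epsilon]$ lies in $\Omega$. By Lemma A.6, it contains a point $\omega_n$ with $s(\omega_n)\ge n^{\sigma-o(1)}$. Write $v_n=v(\omega_n)\ge n^\epsilon$. By (1), one of the following holds:

$$\text{(i)}\ \ H^{1-v_n^2/r^2}\ge n^{\sigma-o(1)},\qquad\qquad\text{(ii)}\ \ (M/v_n)^3\ge n^{\sigma-o(1)}.$$

In case (i) we have $v_n<r$, and in case (ii) we have $v_n\le Mn^{-1/6}$. Either way, $\gamma\le v_n+8n^\epsilon=O(N/L)$.

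Now let $\beta>3/2$. Case (ii) for infinitely many $n$ would give $3b-3\epsilon\ge\sigma$. This rearranges to $q\epsilon\ge qb$, which is false. So (i) holds, and $\gamma\le r+8n^\epsilon$.

Put $u=2(\gamma+r+n^\epsilon)=O(N/L)$. On $[u,2u]$ we have $G\le1$ and $v\ge u/2$, so $1+s\le C(N/u)^3$. Lemma A.6 gives

$$Q\ge cn\,u^{-q}N^{-3}\ge c'N\Big(\frac N{Lu}\Big)^q.$$

Thus $u\ge cN/L$, and therefore $r\asymp N/L$. It follows that $v_n/r=\gamma/r+o(1)$. Take logarithms in (i), use $\log H=O(L)$, and let $\epsilon\to0$. ∎

### A.4 Minimizing the Criterion

**Proposition A.8.** For every $B\ge1$, $\min_{\Theta_n}R\sim(2\beta+1)T_n$. Every sequence with $R\sim(2\beta+1)T_n$ satisfies

$$\alpha\to\min(2\beta,2),\qquad M\asymp N,\qquad Q\sim T_n,\qquad\operatorname{tr}W\sim T_n/\varrho_\beta.$$

If $\beta>3/2$, it also satisfies $\gamma=o(r)$, $\log H\sim L$ and $r\sim\frac{3q}4T_n/L$.

*Proof.* Let $\varphi\in\{F,\chi f\}$, let $0<x_0<x_1<\infty$, and let $\psi\in C^1[x_0,x_1]$. Integration by parts gives, for large $u$,

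$$u^{2\beta}\int_{x_0\le|\omega|/u\le x_1}\psi(|\omega|/u)\,|\hat\varphi|^2d\omega=A\int_{x_0}^{x_1}2\beta x^{-1-2\beta}\psi(x)\,dx+O_\psi(\eta).\tag{6}$$

When using (6), we let $n\to\infty$, then $\eta\to0$, and then enlarge $[x_0,x_1]$.

For the lower bounds, take a sequence with $R=O(N)$. Lemmas A.4–A.7 apply, and we fix $\epsilon<b$ in Lemma A.6. Pass to a subsequence along which $\alpha\to\bar\alpha$, $M/N\to\mu$ and $P/N\to\bar P$. Write $\bar a=1+\bar\alpha$.

**Lower bound for $\beta<3/2$.** By (2), $s(Nx)\to(\mu/x)^{\bar a}$ locally uniformly on $x>0$. Lemma A.6 and (6) give

$$\liminf\frac QN\ge\int_0^\infty\frac{2\beta x^{-1-2\beta}}{1+(\mu/x)^{\bar a}}\,dx.$$

The integral is finite only if $\mu>0$ and $\bar a>2\beta$, and then it equals $J(2\beta/\bar a)\mu^{-2\beta}$. With Lemma A.5,

$$\liminf R/N\ge\bar P+2\bar\alpha J(1/\bar a)\mu+J(2\beta/\bar a)\mu^{-2\beta}.\tag{7}$$

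Put $z=1/\bar a$, so that $\bar\alpha J(z)=J(1-z)$. Minimizing the last two terms over $\mu$ gives

$$(2\beta+1)\Big[J(2\beta z)\big(J(1-z)/\beta\big)^{2\beta}\Big]^b.$$

The function $\log J(z)=-\sum_k\log(1-z^2/k^2)$ is strictly convex. Hence the logarithm of the bracket is strictly convex in $z$. Its derivative vanishes when $2\beta z=1-z$, that is, when $\bar\alpha=2\beta$.

The unique minimizer subject to $\bar\alpha\le2$ is therefore $\min(2\beta,2)$, and the minimum is $(2\beta+1)T_*$. Equality in this bound also requires $\bar P=0$ and $2\bar\alpha J(1/\bar a)\mu=2\beta T_*$.

**Lower bound for $\beta=3/2$.** On $N\log L/L\le|\omega|\le N/\log L$, we have $\gamma+r=o(|\omega|)$ and $N/|\omega|\to\infty$. By (2),

$$1+s\le\big(\mu^3\mathbf 1_{\{\bar\alpha=2\}}+o(1)\big)(N/|\omega|)^3.$$

By parts, the integral of $|\omega|^3|\widehat{\chi f}|^2$ over this range is at least $3(A-\eta-o(1))\log\log n$. Since $Q=O(N)$, we must have $\bar\alpha=2$ and $\mu>0$, and

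$$\liminf R/N\ge\bar P+3\kappa_0\mu+3\mu^{-3}\ge4T_*.\tag{8}$$

Equality requires $\bar P=0$ and $\kappa_0\mu=T_*$.

**Lower bound for $\beta>3/2$.** Let $m=\gamma+r$. By Lemma A.7, we may also assume

$$\frac{mL}N\to\nu\in(0,\infty),\qquad\frac\gamma m\to\rho,\qquad\Big(1-\frac{\gamma^2}{r^2}\Big)\frac{\log H}L\to\kappa\ge1.$$

Since $\log H=O(L)$, we have $\rho<1/2$. Integrating the parabola $\log G$ over $|\omega|\le m$ gives

$$\bar P=\tfrac43\,\kappa\,\nu\,D(\rho),\qquad D(\rho)=\frac{1-3\rho/2}{1-2\rho}.$$

Now let $|\omega|=mx$, with $x$ in a compact subset of $(1,\infty)$, and put $z=\rho^2/x^2$. There $G\le1$ and $\delta/v\to0$, so (2) gives

$$1+s\le L^3\Big[\mathbf 1_{\{\bar\alpha=2\}}\Big(\frac{\mu}{\nu x}\Big)^3\frac{1+3z}{(1-z)^3}+o(1)\Big].$$

Also $Anm^{-2\beta}\sim NL^3\nu^{-2\beta}$. Lemma A.6 and (6) again force $\bar\alpha=2$ and $\mu>0$, and they give

$$\liminf\frac QN\ge\frac{2\beta}q\mu^{-3}\nu^{-q}\int_1^\infty qx^{-1-q}\frac{(1-z)^3}{1+3z}\,dx.$$

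On $0\le z\le1/4$, the logarithmic derivative of $(1-z)^3/(1+3z)$ is at least $-6$, so this function is at least $e^{-6z}$. Under the density $qx^{-1-q}$, the mean of $z$ is $\rho^2q/(q+2)\le q\rho^2/2$. By Jensen's inequality, the integral is at least $e^{-3q\rho^2}$. With $\nu'=\nu e^{3\rho^2}$, we obtain

$$\liminf\frac RN\ge3\kappa_0\mu+\frac43\,\kappa\,D(\rho)e^{-3\rho^2}\nu'+\frac{2\beta}q\mu^{-3}(\nu')^{-q}.\tag{9}$$

We claim that $D(\rho)>e^{3\rho^2}$ for $0<\rho<1/2$. The series $\log D(\rho)=\sum_k(2^k-(3/2)^k)\rho^k/k$ has positive terms. Keeping four of them and using $\frac52\rho^2\ge2\rho-\frac25$,

$$\frac{\log D(\rho)}{\rho^2}\ge\frac1{2\rho}+\frac78+\frac32\rho+\frac52\rho^2\ge\frac1{2\rho}+\frac72\rho+\frac{19}{40}\ge\sqrt7+\frac{19}{40}>3.$$

So the right side of (9) is minimized only at $\rho=0$ and $\kappa=1$. The remaining minimization over $\mu$ and $\nu$ has value $(2\beta+1)T_*$. It is attained only at $\kappa_0\mu=T_*$ and $\frac43\nu=qT_*$.

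**Upper bound for $\beta<3/2$.** Fix $\mu>0$ and $\alpha\in[1,2)$ with $a>2\beta$. Take $\gamma=0$ and $\delta=1$, and choose $w$ so that $M=\mu N$. Then $H\asymp n^{ab}$, so the sequence lies in $\Theta_n$, is localized, and has $P=o(N)$.

In the upper bound of Lemma A.6, the frequencies $|\omega|\le x_0N$ contribute $O(x_0^{a-2\beta}N)$, by (1). The frequencies $|\omega|\ge x_1N$ contribute $O(x_1^{-2\beta}N)$. Applying (6) between them shows that $\limsup R/N$ is at most the right side of (7) with $\bar P=0$. Let $(\alpha,\mu)$ tend to the minimizer.

**Upper bound for $\beta\ge3/2$.** Fix $\mu,\nu>0$ and take

$$\gamma=0,\qquad H=e^L,\qquad r=\nu N/L,\qquad\delta=r/(2\sqrt L).$$

Then $w=n^{o(1)}$. By the intermediate value theorem, some $\alpha\in[1,2)$ solves $2Hc_\alpha=(\mu N/\delta)^{a}$. This choice gives $M=\mu N$ and $2-\alpha\le n^{-1/2}$. The sequence is localized, and Lemma A.5 gives

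$$\operatorname{tr}h(K)/N\to3\kappa_0\mu+\tfrac43\nu.$$

We split the integral bounding $Q$ into three ranges.

- On $|\omega|\le r/L$, we have $s\ge cH$. The contribution is $O(n/H)=O(n^b)=o(N)$.
- On $r/L\le|\omega|\le(1-\eta)r$, we have $s\ge cH^\eta$. The contribution is $O(nH^{-\eta}(r/L)^{-2\beta})=o(N)$.
- On $|\omega|\ge(1-\eta)r$, (2) gives $1+s\ge(1-o(1))\max\{1,(M/|\omega|)^3\}$.

Integrate by parts on the last range and let $\eta\to0$. This bounds $\limsup Q/N$ by $\frac{2\beta}q\mu^{-3}\nu^{-q}$ if $\beta>3/2$, and by $3\mu^{-3}$ if $\beta=3/2$. Optimizing $\mu$ and $\nu$ matches (9) in the first case. Optimizing $\mu$ and letting $\nu\to0$ matches (8) in the second.

**Near-minimizers.** We have shown that $\min R\sim(2\beta+1)T_n$. If a sequence attains this asymptotically, then every subsequential limit satisfies the equality conditions above. These identify the limits of $\alpha$, $M/N$ and $P/N$. For $\beta>3/2$, they also identify $\rho$, $\kappa$ and $\nu$.

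In each case Lemma A.5 gives $\operatorname{tr}h(K)\sim2\beta T_n$, and hence $Q\sim T_n$. It also gives $\operatorname{tr}W\sim2\beta T_n/\min(2\beta,2)$ for $\beta<3/2$, and $\operatorname{tr}W\sim\frac32T_n$ otherwise. ∎

### A.5 Proofs of the Main Results

We work on the almost sure event where Lemma A.2 holds and $\|\xi\|^2=O(n)$. Since $T_n/\log n\to\infty$, that lemma gives $R(\hat\theta)\sim\min R$. So Proposition A.8 applies to $\hat\theta$.

*Proof of Theorem 4.1.* The limit of $\hat\alpha$ is part of Proposition A.8. Since $M>0$ for large $n$, we have $c_{\hat\alpha}>0$, that is, $\hat\alpha<2$.

For $\beta>3/2$, the formulas for $\hat\delta=r/(2\sqrt{\log H})$ and $\hat\gamma$ follow directly. In particular $M/\hat\delta\asymp L^{3/2}$, and so

$$2-\hat\alpha\asymp c_{\hat\alpha}=\frac{(M/\hat\delta)^{1+\hat\alpha}}{2H}=e^{-(1+o(1))L}.\qquad∎$$

*Proof of Theorem 4.2.* Let $R(t)$ be the criterion after replacing $\hat w$ by $e^t\hat w$. Differentiating in an eigenbasis of $K$ gives

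$$R'(0)=\operatorname{tr}W^2-\mathbf f^\top K(I+K)^{-2}\mathbf f=U-Q,$$

and $|R''(t)|\le CR(0)$ for $|t|\le1$.

Proposition A.8, with $B+1$ in place of $B$, shows that $R(t)\ge R(0)-o(N)$ for each fixed $|t|\le1$. Taylor's formula at $\pm t$ then gives $|R'(0)|\le o(N)/|t|+C|t|N$. Hence $R'(0)=o(N)$, and $U\sim Q\sim T_n$. Lemma A.2 yields $n\,\mathrm{Err}_n\sim T_n$, while $n\,\mathrm{Var}_n=\operatorname{tr}W\sim T_n/\varrho_\beta$.

For the last claim, the upper-bound constructions give $\min R=O(N)$ using only $E_F(u)=O(u^{-2\beta})$. Lemma A.2 and $U\le2R$ then give $n\,\mathrm{Err}_n=O(N)$. ∎

*Proof of Corollary 4.3.* Under the posterior, the squared distance to $Wy$ has mean $\operatorname{tr}W\to\infty$ and variance $2\operatorname{tr}W^2\le2\operatorname{tr}W$. By Chebyshev's inequality, the squared radius is $(1+o(1))\operatorname{tr}W$. Now apply Theorem 4.2, noting that $\varrho_\beta\le1$, with strict inequality for $\beta>1$. ∎

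*Proof of Corollary 4.4.* Mark the rounded model by $\circ$. It has the same $H$, $r$ and $\gamma$, and $M^\circ=0$. Lemma A.5 gives $\operatorname{tr}W^\circ=o(N)$, which is the variance claim.

Let $m=\gamma+r\asymp N/L$, and take $\chi$ for $\eta=A/4$. Let $\mathbf z$ be the samples of $\chi f$, projected onto the frequencies $4m\le|\omega|\le n/2$. Define $\mathbf u\in\mathbb R^n$ by $u_j=\chi(j/n)z_j$. By (5),

$$\langle\mathbf f,\mathbf u\rangle=\|\mathbf z\|^2\asymp nm^{-2\beta}\asymp NL^3,\qquad\|\mathbf u\|\le\|\mathbf z\|.$$

On $|\omega|\ge3m$, the symbol of $K^\circ$ is $O(H^{-8})=O(n^{-4})$. On $|\omega|<3m$, the symbol is polynomially bounded. There the transform $\tilde u=\hat\chi*\tilde z$ has $L^2$ norm smaller than any power of $n$, by the decay of $\hat\chi$. Therefore

$$\|W^\circ\mathbf u\|^2\le\mathbf u^\top K^\circ\mathbf u=O(n^{-3}),$$

and $\langle W^\circ y,\mathbf u\rangle=o(1)$. By Cauchy–Schwarz,

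$$\|\mathbf f-W^\circ y\|^2\ge(1-o(1))\|\mathbf z\|^2\ge cNL^3.$$

Since $n\,\mathrm{Err}_n\asymp N$, the proof is complete. ∎
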